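# Learning to Incentivize by Coupling: A Short Proof of Optimal Inference in Self-Selected A/B Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the participants of an A/B test pick their own arm, the experimenter can steer them only with bonuses. Li, Meng, Simchi-Levi and Wang (2026) proposed a low-switching algorithm that learns these bonuses under a budget. Their main result is that the algorithm attains the variance of the best bonus policy and yields a confidence interval with the smallest allowance for selection bias. We give a short, self-contained proof based on two observations. First, threshold policies are ordered, so the $L^1$ distance between two of them is the difference of their costs. Second, a participant rarely chooses differently under two policies that are close in $L^1$. The adaptive estimator is therefore close in mean square to an i.i.d. average, and its mean squared error and normal limit follow together. The proof uses no implicit function theorem, cross-fitting, or martingale central limit theorem. Two examples show that the original statements need the qualifications we attach to them.

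## 1 INTRODUCTION

Many experiments cannot assign treatment. A platform that invites users to try a new feature observes two groups formed by the users' own tastes. This raises the variance of an estimate of the average treatment effect (ATE), and it biases the estimate when unobserved tastes also affect outcomes. [Li et al., 2026] model the choice by random utility and spend a budget on bonuses for the less popular arm. Their central guarantees are their Theorems 4.3 and 4.4. The first says that learning the bonuses during the experiment costs nothing, to first order, in mean squared error (MSE). The second gives a confidence interval built from the optimal variance and the optimal bias bound.

Their proof, the only one we know, has several layers. It derives the optimal policy from an Euler–Lagrange equation. It controls the learned policy by the implicit function theorem and a perturbation bound for the budget multiplier. Following [Li et al., 2024], it then introduces two auxiliary estimators and splits the excess MSE into three terms. One of these is split again and handled by cross-fitting two independent runs of the algorithm. Normality is a separate step, referred to the martingale central limit theorem of [Cook et al., 2024]. This leads to our question:

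*Can a single elementary estimate give both the mean squared error and the limit distribution?*

We show that it can. The first step is **stability from ordering**. Two soft thresholds of one function have the same sign, and one dominates the other. Their $L^1$ distance is thus the difference of their costs, which the budget controls. The threshold itself never has to be analyzed. This use of order and a conserved integral is the device of [Crandall and Tartar, 1980].

The second step is a **coupling with the optimal experiment**. We compare each participant's score with the score the same participant would have produced under the optimal policy and the true models. The latter scores are i.i.d. The probability that the two choices differ is bounded by a multiple of the $L^1$ distance from the first step. One second-moment bound then reduces the problem to the classical central limit theorem.

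The ingredients of this step also have precedents. [Li and Owen, 2023], extending [Hahn et al., 2011], compare a batched adaptive experiment with a non-adaptive one driven by the same uniform variables. They use separate folds and an $n^{-1/4}$ rate for the learned propensity. [Kato et al., 2020] replace cross-fitting by fitting on the past. They obtain normality from a martingale limit theorem, assuming bounded outcomes and a convergent policy. The product form of the bias of the augmented inverse probability weighting (AIPW) score is standard ([Robins et al., 1994], [Chernozhukov et al., 2018]). Our contribution is to combine these ideas into a short proof of the results of [Li et al., 2026].

Our statements carry **two qualifications** that the printed theorems omit.

1. The exponents of the two regression oracles must satisfy $\alpha+\alpha_1>1$. The original proof uses the stronger condition $\alpha_1=1$ in its displays (21) and (23). In that case we recover its rate, up to logarithms.
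2. For the two confounding patterns that put the ATE exactly at an end of the bias interval, we enlarge the bias allowance by a factor $1+1/\log n$. For all other patterns we prove coverage of the original interval.

Section 5 shows that the theorems are false without these qualifications.

## 2 PROBLEM FORMULATION

We work in the setting of the two theorems, namely logit choice with a common sensitivity to bonuses.

### 2.1 Self-selection Experiment

A participant has a feature $X\sim P$ and taste shocks $\zeta_0,\zeta_1$. The shocks are standard Gumbel and independent of each other and of $X$. We write $\zeta$ for a generic shock and $g(X)$ for the utility gap between treatment and control. Without a bonus, the participant chooses treatment when $g(X)+\zeta_1>\zeta_0$.

For a function $f$ of the feature, $Pf$ is its integral and $\|f\|_p$ is its $L^p(P)$ norm. For a random variable $R$, we put $\|R\|=(\mathbb ER^2)^{1/2}$.

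### 2.2 Data Generating Process

The $n$ participants are i.i.d., with potential outcomes
$$Y^{(w)}=\mu_w(X)+h_w(X,\zeta_w)+\xi_w,\qquad w\in\{0,1\}.$$
Given $X$, the noise $(\xi_0,\xi_1)$ is centered and independent of the shocks, and $Y^{(w)}$ has variance $\sigma^2>0$. Each $h_w(x,\cdot)$ is $\varepsilon$-Lipschitz, with $\mathbb Eh_w(x,\zeta)=0$. The experimenter observes $X$, the choice $W$, and $Y=Y^{(W)}$. The target is $\tau=P(\mu_1-\mu_0)$.

The model is **unconfounded** if $h_0=h_1=0$, as it must be when $\varepsilon=0$. Our overlap and regularity conditions are $|g|,|\mu_w|\le M$ and $\beta\in[1/M,M]$, where $\beta$ is the sensitivity to bonuses and $M$ is a known constant.

### 2.3 Incentive Mechanism

A policy is a function $s\in L^1(P)$. It offers the bonus $|s(x)|$ for control if $s(x)>0$, and for treatment if $s(x)<0$. Under $s$, the gap and the choice are
$$u^s=g-\beta s,\qquad W=\mathbf 1\{u^s(X)+\zeta_1>\zeta_0\}.$$
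The choice probabilities are $\pi_1^s=\Lambda(u^s)$ and $\pi_0^s=1-\pi_1^s$, where $\Lambda(u)=1/(1+e^{-u})$. The total budget is $B=nb$ for a fixed $b>0$, and $s$ is **feasible** if $\|s\|_1\le b$.

## 3 OPTIMAL INCENTIVE MECHANISM

This section defines the benchmarks $V^*$ and $\mathrm{bias}^*$. The optimal policy and the bias bound are due to [Li et al., 2026]. We reprove them so that nothing below depends on that paper's lemmas. Proofs are in Appendix B.

### 3.1 Estimator

For working models $\hat\mu_w$ and $\hat\pi_w$, the AIPW score is
$$\psi=\sum_{w=0}^1(2w-1)\left[\hat\mu_w(X)+\frac{\mathbf 1\{W=w\}}{\hat\pi_w(X)}\bigl(Y-\hat\mu_w(X)\bigr)\right].\tag{1}$$
Let $m_w^s(x)=\mathbb E[Y\mid X=x,W=w]$ under the policy $s$, and let $\theta(s)=P(m_1^s-m_0^s)$. Conditioning on $X$ gives
$$\mathbb E\psi=\theta(s)+\sum_w(2w-1)\,P\!\left[\Bigl(\frac{\pi^s_w}{\hat\pi_w}-1\Bigr)(m^s_w-\hat\mu_w)\right].\tag{2}$$
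In an unconfounded model, $m_w^s=\mu_w$ and $\theta(s)=\tau$. The score with the true models then has mean $\tau$ and variance
$$V(s)=\sigma^2\,PF(u^s)+P(\mu_1-\mu_0-\tau)^2,\qquad F(u)=\frac1{\Lambda(u)(1-\Lambda(u))}=2+2\cosh u.\tag{3}$$
We use (3) as the definition of $V(s)$ in every model.

### 3.2 Variance Reduction Through Thresholding

Let $T_t(v)=\operatorname{sign}(v)(|v|-t)_+$. For a bounded function $f$ and a probability measure $Q$, define $\Phi(f,Q)=T_t(f)$, where $t\ge0$ is the smallest value with $Q|T_t(f)|\le b$. By continuity in $t$,
$$Q|\Phi(f,Q)|=\min\{b,\,Q|f|\}.\tag{4}$$
This is the familiar projection onto an $L^1$ ball ([Daubechies et al., 2008]).

The bonus $q=g/\beta$ would make both arms equally likely. Set $s^*=\Phi(q,P)$.

**Lemma 3.1.** *For every even, convex, differentiable function $\varphi$, the policy $s^*$ minimizes $P\varphi(u^s)$ over feasible policies.*

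Taking $\varphi=F$ shows that $V^*=V(s^*)$ is the smallest feasible variance. It is a variance per participant, so the benchmark MSE is $V^*/n$.

### 3.3 Selection Bias as a Shift of the Taste Shock

Conditioning on a logit choice translates the shock of the chosen arm and changes nothing else about its law. This classical invariance (see [Fosgerau et al., 2018]) gives the bias bound directly.

For $\varepsilon>0$, call the confounding **extreme** if
$$h_1(x,z)=-h_0(x,z)=\pm\varepsilon(z-\mathbb E\zeta)$$
for all $z$ and $P$-almost all $x$, with one sign throughout.

**Lemma 3.2.** *For all policies $s$ and $s'$,*
$$|\theta(s)-\tau|\le \mathrm{bias}(s):=\varepsilon\,P\log F(u^s),\qquad |\theta(s)-\theta(s')|\le2\varepsilon\beta\|s-s'\|_1.$$
*If $\varepsilon>0$, the first bound is an equality exactly when the confounding is extreme.*

The function $\log F(u)=2\log(2\cosh(u/2))$ is also even and convex. By Lemma 3.1, $\mathrm{bias}^*=\mathrm{bias}(s^*)$ is the smallest feasible bias bound.

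## 4 LEARNING TO INCENTIVIZE: A COUPLING ANALYSIS

We restate the algorithm of [Li et al., 2026] in our notation. The coefficient $c$ lies between a positive constant and a constant multiple of $\log n$.

> **Algorithm 1** Low-switching incentive learning ([Li et al., 2026])
>
> **Input:** sample size $n$, budget $nb$, coefficient $c$, safety margins $\kappa_k\ge0$.
>
> **Pilot:** offer no bonus to the first $n_1=\lceil c\sqrt n\rceil$ participants.
>
> **For** $k=2,3,\dots$, take the next $n_k=2^{k-2}n_1$ participants, stopping at participant $n$:
>
> 1. From earlier batches, compute $\hat g_k,\hat\beta_k,\hat\mu_{k,w}$, truncated to the bounds of Section 2.2, and a feature distribution $\hat P_k$.
> 2. Put $\hat q_k=\hat g_k/\hat\beta_k$ and solve the plug-in problem: $\hat s_k=\Phi(\hat q_k,\hat P_k)$.
> 3. Run the batch with the conservative policy $s_k=T_{\kappa_k}(\hat s_k)$.
> 4. Compute each score $\psi_i$ from (1), using $\hat\mu_{k,w}$ and $\hat\pi_1=1-\hat\pi_0=\Lambda(\hat g_k-\hat\beta_ks_k)$.
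>
> **Output:** $\hat\tau=N^{-1}\sum_{i>n_1}\psi_i$, where $N=n-n_1$.

All bonuses are at most $S=M^2$. The proofs also cover the cross-fitted estimator used in the original analysis (Remark B.1).

Throughout, the estimates satisfy the oracle guarantees of Assumption A.1. Up to logarithms, the squared errors of the choice and outcome models are $n_k^{-\alpha_1}$ and $n_k^{-\alpha}$. The margin and the total variation (TV) error of $\hat P_k$ are at most of order $n_k^{-\gamma}$. The notation $\tilde O$ hides powers of $\log n$.

**Lemma 4.1.** *In every batch $k\ge2$,*
$$\|s_k-s^*\|_1\le3\|\hat q_k-q\|_1+2S\,\mathrm{TV}(\hat P_k,P)+\kappa_k.$$

This deterministic bound is all that the theorems need to know about the optimization step. The margin serves only to protect the budget.

**Proposition 4.2.** *Suppose $\kappa_k\ge S^2\omega_k/b$ for all $k$, where $\omega_k$ is the TV bound in Assumption A.1. Then the bonuses offered exceed $B$ in total with probability at most $\exp(-2b^2c^2/S^2)+O(n^{-3})$.*

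With $c=\log n$, this probability is $O(n^{-3})$. We now state the main results, numbered as in [Li et al., 2026].

**Theorem 4.3.** *Suppose the model is unconfounded and $\alpha+\alpha_1>1$. Let*
$$r=\min\Bigl\{\frac\alpha2,\ \frac{\alpha_1}4,\ \frac\gamma2,\ \frac{\alpha+\alpha_1-1}2\Bigr\}>0.$$
*Then*
$$\mathbb E(\hat\tau-\tau)^2=\bigl(1+\tilde O(n^{-r})\bigr)\frac{V^*}n\qquad\text{and}\qquad\sqrt n(\hat\tau-\tau)\Rightarrow\mathcal N(0,V^*).$$

The original proof has $\hat P_k=P$ and $\alpha_1=1$, and its margins have $\gamma=1/2$ or $\gamma=\alpha$. Then $r=\min\{1/4,\alpha/2\}$, which is the exponent obtained there.

For inference at level $1-\delta$, let $z_{1-\delta/2}$ be the normal quantile and put
$$J_n(\lambda)=\Bigl\{y:\ |y-\hat\tau|\le z_{1-\delta/2}\sqrt{V^*/n}+\lambda\,\mathrm{bias}^*\Bigr\}.$$
The interval of [Li et al., 2026] is $J_n(1)$. By Section 3, both terms of its half-length are minimal over feasible policies.

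**Theorem 4.4.** *As $n\to\infty$:*

1. *If $\varepsilon=0$ and $\alpha+\alpha_1>1$, then $\Pr(\tau\in J_n(1))\to1-\delta$.*
2. *If $\varepsilon>0$ and the confounding is not extreme, then $\Pr(\tau\in J_n(1))\to1$.*
3. *If $\varepsilon>0$, then $\Pr(\tau\in J_n(1+1/\log n))\to1$, whether or not the confounding is extreme.*

## 5 TWO EXAMPLES ON THE SCOPE OF THE GUARANTEES

These examples show that the two qualifications are needed. The proofs do not use them. In both, $X$ is uniform on $[0,1]$, $\mu_0=\mu_1=0$, $\hat P_k=P$, $\hat\beta_k=\beta$, and $n$ is large.

**Example 5.1 (slow oracles).** Let $\varepsilon=0$ and $g=0$. Assumption A.1 permits the constant estimates
$$\hat g_k=(n_k^{-\alpha_1}\log n)^{1/2},\qquad \hat\mu_{k,1}=(n_k^{-\alpha}\log n)^{1/2},\qquad\hat\mu_{k,0}=0.$$
Then $\hat\pi_1-\pi_1^{s_k}\ge\hat g_k/C$ for a constant $C$, and (2) gives
$$\mathbb E\hat\tau-\tau\ge C^{-1}n^{-(\alpha+\alpha_1)/2}\log n.$$
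The scores are independent, so $\operatorname{Var}\hat\tau=O(1/n)$. If $\alpha+\alpha_1\le1$, then $n\,\mathbb E(\hat\tau-\tau)^2\to\infty$, and Chebyshev's inequality shows that the coverage of $J_n(1)$ tends to zero. This is the usual product-rate obstruction; [Jin and Syrgkanis, 2024] give lower bounds for general estimators.

**Example 5.2 (extreme confounding).** Let $\varepsilon=1$, $\xi_w=0$, $h_1(x,z)=-h_0(x,z)=z-\mathbb E\zeta$, $\hat g_k=g=2$, and $b=1/\beta$. Use the margin $\kappa_k=A/\sqrt{n_k}$ of the original algorithm, with any $A>0$. Use any outcome estimates bounded by $3$, such as $\mu_w$ or $m_w^{s_k}$.

Here $u^{s^*}=1$ and $u^{s_k}=1+\beta\kappa_k\le2$. The propensities are exact, so by (2) and Lemma 3.2 each score has conditional mean $\log F(1+\beta\kappa_k)$ given the past. Since $\log F$ is convex with derivative $\tanh(u/2)$,
$$\mathbb E\hat\tau\ge\tau+\mathrm{bias}^*+\beta A\tanh(1/2)/\sqrt n.$$
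The centered scores are martingale differences, so $\operatorname{Var}\hat\tau\le C_0/n$ for an absolute constant $C_0$. Also $V^*$ does not depend on $\beta$. For large $\beta$, Chebyshev's inequality gives
$$\limsup_n\Pr(\tau\in J_n(1))\le\frac{C_0}{\bigl(\beta A\tanh(1/2)-z_{1-\delta/2}\sqrt{V^*}\bigr)^2}<1-\delta.$$
Moreover, $n\,\mathbb E(\hat\tau-\theta(s^*))^2\ge(\beta A\tanh(1/2))^2$. Thus Theorem 4.3 needs unconfoundedness even if its target is replaced by the midpoint $\theta(s^*)$.

## 6 CONCLUSION

The guarantees of learning to incentivize rest on one quantity, the $L^1$ distance between the learned and optimal bonuses. The budget controls this distance because threshold policies are ordered. The distance in turn controls how many participants choose differently in the two experiments. Given these two facts, the analysis needs only a second-moment bound and the limit theorem for i.i.d. sums.

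## References

K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 21:C1–C68, 2018.

T. Cook, A. Mishler, and A. Ramdas. Semiparametric efficient inference in adaptive experiments. In *Causal Learning and Reasoning*, pages 1033–1064. PMLR, 2024.

M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the American Mathematical Society*, 78:385–390, 1980.

I. Daubechies, M. Fornasier, and I. Loris. Accelerated projected gradient method for linear inverse problems with sparsity constraints. *Journal of Fourier Analysis and Applications*, 14:764–792, 2008.

M. Fosgerau, P. O. Lindberg, L.-G. Mattsson, and J. Weibull. A note on the invariance of the distribution of the maximum. *Journal of Mathematical Economics*, 74:56–61, 2018.

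J. Hahn, K. Hirano, and D. Karlan. Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics*, 29:96–108, 2011.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

J. Jin and V. Syrgkanis. Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *arXiv:2402.14264*, 2024.

M. Kato, S. Yasui, and K. McAlinn. The adaptive doubly robust estimator for policy evaluation in adaptive experiments and a paradox concerning logging policy. *arXiv:2010.03792*, 2020.

H. H. Li and A. B. Owen. Double machine learning and design in batch adaptive experiments. *arXiv:2309.15297*, 2023.

J. Li, D. Simchi-Levi, and Y. Zhao. Optimal adaptive experimental design for estimating treatment effect. *arXiv:2410.05552*, 2024.

J. Li, Y. Meng, D. Simchi-Levi, and C. Wang. Personalized incentive alignment: Correcting utility-driven selection bias in A/B tests. In *AISTATS*, PMLR 300:2935–2943, 2026.

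J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89:846–866, 1994.

# Supplementary Materials

## A Necessary Tools

The letter $C$ denotes constants independent of $n$, $k$ and $i$. For $k\ge2$, the errors of the choice model, the outcome model and the policy are
$$a_k=\|\hat g_k-g\|_2+|\hat\beta_k-\beta|,\qquad \rho_k=\sum_w\|\hat\mu_{k,w}-\mu_w\|_2,\qquad d_k=\|s_k-s^*\|_1.$$
By truncation, all three are bounded.

**Assumption A.1 (estimation oracles).** *There are $\alpha,\alpha_1,\gamma\in(0,1]$ such that, for every $k\ge2$:*

1. $\mathbb Ea_k^2\le Cn_k^{-\alpha_1}\log n$.
2. *If the model is unconfounded, then $\rho_k^2\le Cn_k^{-\alpha}\log n$ with probability at least $1-Cn^{-4}$.*
3. *$\mathrm{TV}(\hat P_k,P)\le\omega_k$ with probability at least $1-Cn^{-4}$. The numbers $\omega_k$ and $\kappa_k$ are deterministic and at most $Cn_k^{-\gamma}\log n$.*

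These are the guarantees postulated in Assumptions A.1–A.3 of [Li et al., 2026], applied as there to the preceding batch, which has at least $n_k/2$ participants. The case $\hat P_k=P$, $\omega_k=0$ is the one treated in their proofs.

We use three elementary facts.

*Overlap.* The true and fitted gaps under $s_k$ and $s^*$ are at most $M+MS$ in absolute value. The corresponding propensities are therefore bounded away from zero. Since $\Lambda$ is Lipschitz, in batch $k$
$$\|\hat\pi_w-\pi_w^{s_k}\|_2\le Ca_k,\qquad\|\pi_w^{s_k}-\pi_w^{s^*}\|_1\le Cd_k.\tag{5}$$

*Adapted sums.* Let $\mathbb E_{i-1}$ denote expectation given all variables of the first $i-1$ participants and any internal randomness of the oracles. For an adapted square-integrable sequence $D_i$,
$$\Bigl\|\sum_iD_i\Bigr\|\le\Bigl(\sum_i\mathbb ED_i^2\Bigr)^{1/2}+\sum_i\|\mathbb E_{i-1}D_i\|.\tag{6}$$
Indeed, the terms $D_i-\mathbb E_{i-1}D_i$ are orthogonal, and their second moments are at most $\mathbb ED_i^2$.

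*Summing over batches.* There are $O(\log n)$ batches. For $k\ge2$, the number $n_k$ is the total size of the earlier batches, so $n_k\le n$. Writing $k(i)$ for the batch of participant $i$,
$$\sum_{i>n_1}n_{k(i)}^{-x}\le\sum_{k\ge2}n_k^{1-x}=\tilde O(n^{1-x})\qquad(0\le x\le1).\tag{7}$$

## B Proof of Theoretical Results

### B.1 Proof of Lemma 3.1

Write $s^*=T_t(q)$ and $L=\varphi'(\beta t)\ge0$. The gap $u^*=\beta(q-s^*)$ is $g$ clipped to $[-\beta t,\beta t]$. Hence $|\varphi'(u^*)|\le L$ and $\varphi'(u^*)s^*=L|s^*|$. By convexity,
$$\varphi(u^s)-\varphi(u^*)\ge\beta\varphi'(u^*)(s^*-s)\ge\beta L(|s^*|-|s|).$$
If $t=0$, then $L=0$. If $t>0$, then $\|s^*\|_1=b\ge\|s\|_1$. In both cases the right side has a nonnegative integral. ∎

### B.2 Proof of Lemma 3.2

Fix $x$ and abbreviate $u=u^s(x)$, $\pi_w=\pi_w^s(x)$ and $\ell_w=-\log\pi_w>0$. Given $X=x$ and $W=1$, the density of $\zeta_1$ is
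$$\pi_1^{-1}e^{-z}\exp(-e^{-z})\exp(-e^{-z-u})=e^{-(z-\ell_1)}\exp\bigl(-e^{-(z-\ell_1)}\bigr).$$
This is the density of $\zeta+\ell_1$. The control arm is symmetric, so
$$m_w^s(x)-\mu_w(x)=\mathbb E\bigl[h_w(x,\zeta+\ell_w)-h_w(x,\zeta)\bigr].$$
The right side is at most $\varepsilon\ell_w$ in absolute value, and $\ell_0+\ell_1=\log F(u)$. This proves the first bound. The second follows because each $\ell_w$ is a 1-Lipschitz function of $u$.

Equality in the first bound means that $h_w(x,z+\ell_w)-h_w(x,z)=\pm(2w-1)\varepsilon\ell_w$ for almost all $(x,z)$ and both $w$, with one sign throughout. An $\varepsilon$-Lipschitz function that changes by $\varepsilon\ell$ across an interval of length $\ell$ is affine on that interval. Since the $h_w$ are centered, equality is equivalent to extreme confounding. ∎

### B.3 Proof of Lemma 4.1

Put $\Delta=\|\hat q_k-q\|_1$ and $\nu=\mathrm{TV}(\hat P_k,P)$. Replacing $\hat P_k$ by $P$ changes the integral of a $[0,S]$-valued function by at most $S\nu$. Applying (4) to $\hat s_k$ and to $s^*$ therefore gives
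$$\bigl|\|\hat s_k\|_1-\|s^*\|_1\bigr|\le\Delta+2S\nu.$$
Write $s^*=T_t(q)$, and let $s'=T_t(\hat q_k)$ with the same $t$. Since $T_t$ is 1-Lipschitz, $\|s'-s^*\|_1\le\Delta$.

Both $\hat s_k$ and $s'$ are soft thresholds of $\hat q_k$. They never have opposite signs, and one dominates the other in absolute value everywhere. Hence
$$\|\hat s_k-s'\|_1=\bigl|\|\hat s_k\|_1-\|s'\|_1\bigr|\le2\Delta+2S\nu.$$
Finally $|s_k-\hat s_k|\le\kappa_k$, and the triangle inequality completes the proof. ∎

With Assumption A.1 and $\Delta\le Ca_k$, the lemma yields
$$\mathbb Ed_k\le\|d_k\|=\tilde O\bigl(n_k^{-\alpha_1/2}+n_k^{-\gamma}\bigr).\tag{8}$$

### B.4 Proof of Proposition 4.2

Outside an event of probability $O(n^{-3})$, the TV bounds hold in every batch. For $0\le v\le S$ we have $(v-\kappa)_+\le v(1-\kappa/S)_+$. Off that event, therefore,
$$\|s_k\|_1\le(b+S\omega_k)(1-\kappa_k/S)_+\le b.$$
Let $R_i=|s_{k(i)}(X_i)|$. The pilot spends nothing, so overspending then requires $\sum_{i>n_1}(R_i-\mathbb E_{i-1}R_i)>bn_1$. For $N$ adapted variables in $[0,S]$, such a centered sum exceeds $y>0$ with probability at most $\exp(-2y^2/(NS^2))$ ([Hoeffding, 1963], [Azuma, 1967]). Take $y=bn_1\ge bc\sqrt n$. ∎

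### B.5 Proof of Theorem 4.3

**Step 1: Coupling.** Let $W_i^*$ be the choice that participant $i$ would make under $s^*$, with the same feature and shocks. Let $\psi_i^*$ be the score (1) computed from $W_i^*$, $Y_i^{(W_i^*)}$, and the true models $\mu_w$ and $\pi_w^*=\pi_w^{s^*}$. The $\psi_i^*$ are i.i.d. with mean $\tau$ and variance $V^*$. Put $D_i=\psi_i-\psi_i^*$.

**Step 2: Two moments of $D_i$.** Fix $i$ in batch $k$ and write $\pi_w=\pi_w^{s_k}$. By (2), (5) and the Cauchy–Schwarz inequality,
$$|\mathbb E_{i-1}D_i|\le Ca_k\rho_k.\tag{9}$$
Let $I_w=\mathbf 1\{W_i=w\}$ and $I_w^*=\mathbf 1\{W_i^*=w\}$. Substituting $Y^{(w)}=\mu_w+\xi_w$ into (1) gives
$$D_i=\sum_w(2w-1)\left[(\hat\mu_{k,w}-\mu_w)\Bigl(1-\frac{I_w}{\hat\pi_w}\Bigr)+\xi_w\Bigl(\frac{I_w}{\hat\pi_w}-\frac{I_w^*}{\pi_w^*}\Bigr)\right],$$
with all functions evaluated at $X_i$. By overlap, $1-I_w/\hat\pi_w$ is bounded and
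$$\Bigl(\frac{I_w}{\hat\pi_w}-\frac{I_w^*}{\pi_w^*}\Bigr)^2\le C\Bigl(|I_w-I_w^*|+(\hat\pi_w-\pi_w)^2+|\pi_w-\pi_w^*|\Bigr).$$
The two choices compare the same variable $\zeta_0-\zeta_1$ with two thresholds. Given the past and $X_i$, they therefore differ with probability $|\pi_w-\pi_w^*|$. Given the past, $X_i$ and the shocks, $\xi_w^2$ has mean $\sigma^2$. By (5),
$$\mathbb E_{i-1}D_i^2\le C(\rho_k^2+a_k^2+d_k).\tag{10}$$

**Step 3: Summation.** Since $a_k$ and $\rho_k$ are bounded, Assumption A.1 gives $\mathbb E\rho_k^2=\tilde O(n_k^{-\alpha})$ and $\mathbb E[a_k^2\rho_k^2]=\tilde O(n_k^{-\alpha-\alpha_1})$. Insert (8), (9) and (10) into (6), and sum using (7):
$$\Bigl\|\sum_{i>n_1}D_i\Bigr\|=\tilde O\Bigl(\bigl(n^{1-\alpha}+n^{1-\alpha_1/2}+n^{1-\gamma}\bigr)^{1/2}+n^{1-(\alpha+\alpha_1)/2}\Bigr)=\tilde O(n^{1/2-r}).$$
Now write
$$\sqrt N(\hat\tau-\tau)=\frac1{\sqrt N}\sum_{i>n_1}(\psi_i^*-\tau)+\frac1{\sqrt N}\sum_{i>n_1}D_i.$$
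The first term has norm exactly $\sqrt{V^*}\ge2\sigma$, and it converges in law to $\mathcal N(0,V^*)$ by the i.i.d. central limit theorem. The second term has norm $\tilde O(n^{-r})$. Since $n/N=1+\tilde O(n^{-1/2})$, the triangle inequality gives the MSE and Slutsky's lemma gives the limit law. ∎

### B.6 Proof of Theorem 4.4

If $\varepsilon=0$, then $\mathrm{bias}^*=0$, and part 1 follows from Theorem 4.3.

Let $\varepsilon>0$, and now put $D_i=\psi_i-\theta(s^*)$. By overlap, $\mathbb ED_i^2\le C$. The regressions $m_w^{s_k}$ are bounded by B.2. So (2), (5) and Lemma 3.2 give $|\mathbb E_{i-1}D_i|\le C(a_k+d_k)$. By (6), (7) and (8),
$$\|\hat\tau-\theta(s^*)\|=\tilde O\bigl(n^{-\alpha_1/2}+n^{-\gamma}\bigr)=o(1/\log n).$$
The interval $J_n(\lambda)$ contains $\tau$ whenever
$$|\hat\tau-\theta(s^*)|\le\lambda\,\mathrm{bias}^*-|\theta(s^*)-\tau|.$$
By Lemma 3.2, the right side is a positive constant in part 2. In part 3 it is at least $\mathrm{bias}^*/\log n\ge\varepsilon\log4/\log n$. Markov's inequality proves both parts. ∎

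**Remark B.1 (cross-fitting).** The proofs of the theorems use only that the estimates applied to a participant come from earlier batches and satisfy Assumption A.1. The policy and the score may use different estimates. The proofs therefore apply to the estimator in equation (16) of [Li et al., 2026], where each fold is scored with estimates from the other fold's preceding batch. That rule assigns no estimates to the pilot, which is why we omit the pilot from the average.

**Remark B.2 (the second batch).** A pilot without bonuses carries no information about $\beta$, so one may wish to drop Assumption A.1(1) for $k=2$. Using only $a_2,d_2\le C$, that batch adds $\tilde O(n_2^{1/2}+n_2^{1-\alpha/2})$ to the bound in Step 3, and $O(n_2/n)$ to the bound in B.6. Both theorems remain true, with $r$ replaced by $\min\{r,\alpha/4\}$.
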